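\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}[1]{\mathbf{1}\{#1\}}
\newcommand{\eps}{\epsilon}
\newcommand{\cO}{\mathcal{O}}

\title{Well-Supported Correlated Equilibria with Polynomially Many Queries\\ via Sleeping Groups and Dominant Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A correlated equilibrium is $\eps$-well-supported if every action that it ever recommends is within $\eps$ of optimal, conditional on that recommendation. For unrestricted $n$-player games, the number of payoff queries needed to find one was known only to lie between linear and exponential in $n$, even with two actions and constant $\eps$. We show that it is polynomial. With $m$ actions per player, our algorithm reads $\tilde O(n^2\beta^2m/\eps^2)$ noisy payoff values, where $\beta\le m$ bounds the number of actions of a player that can be an $\eps$-best response. The algorithm treats each recommendation as a group in a group-robust optimization problem, and it builds on the use of sleeping learners and dominant sets in that area. We next show that $\Omega(n^2m/\eps^2)$ noisy payoff values are necessary, so the algorithm is optimal up to logarithms for bounded $\beta$, and in particular for binary-action games. Finally, when each query reveals the exact payoffs of all players, we raise the lower bound from $\Omega(n)$ to $\tilde\Omega(n^{7/4})$.
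\end{abstract}

\section{Introduction}

In a correlated equilibrium~\cite{Aumann}, a mediator privately recommends an action to each player, and following the recommendation is always optimal. The usual notion of approximation requires this only on average over recommendations. A rare recommendation may then be very bad, and it cannot simply be deleted, because the incentives of other players may depend on it. In fact, an approximate correlated equilibrium can consist entirely of iteratively dominated actions unless its error is exponentially small~\cite{WXY}.

Goldberg and Roth~\cite{GR} studied a stronger notion. In an \emph{$\eps$-well-supported correlated equilibrium} ($\eps$-WSCE), a player who has seen her recommendation gains at most $\eps$ by deviating, however unlikely that recommendation was. A game with $n$ players and $m$ actions each has $nm^n$ payoffs, so the algorithm accesses it by querying pure action profiles. The query complexity is the number of queries needed to output an $\eps$-WSCE.

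We use $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ to suppress logarithmic factors. For binary actions and constant $\eps$, Goldberg and Roth showed that an ordinary approximate correlated equilibrium takes $\Theta(\log n)$ queries, whereas an $\eps$-WSCE takes $\Omega(n)$. Their polynomial upper bound for WSCE requires the game to have a concise representation. For unrestricted games, this leaves open whether the complexity is polynomial or exponential. The two nearest stronger notions, exact correlated equilibrium~\cite{HN} and well-supported Nash equilibrium~\cite{Babichenko}, both have exponential cost.

\subsection{Contributions and Techniques}

We settle this question: polynomially many queries suffice in every game. Table~\ref{tab} lists our results. A \emph{scalar} query returns the payoff of one player, and a \emph{vector} query returns the payoffs of all players. For binary-action games, the scalar query complexity is $\tilde\Theta(n^2/\eps^2)$ with noise, and $\tilde\Theta(n^2)$ without noise for constant $\eps<1/2$. For exact vector queries, we place the complexity between $\tilde\Omega(n^{7/4})$ and $\tilde O(n^2)$, and we do not determine the exponent. We know of no earlier subexponential upper bound or superlinear lower bound for unrestricted games.

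\begin{table}[t]
\centering
\caption{Bounds for finding an $\eps$-WSCE. The sparsity $\beta_\eps\le m$ is defined in Section~\ref{sec:sparsity}, and $\delta$ is the failure probability. The upper bound for noisy scalar queries also holds in the other models.}
\label{tab}
\begin{tabular}{lll}
\toprule
Bound & Queries & Games\\
\midrule
$m^n$ (read the whole game) & exact, vector & all\\
$\Omega(n)$ (Goldberg and Roth~\cite{GR}) & exact, vector & $m=2$\\
\midrule
$O\big(\frac{n^2\beta_\eps^2m}{\eps^2}\ln^3\frac{nm}{\eps\delta}\big)$ (Theorem~\ref{thm:upper}) & noisy, scalar & all\\[2pt]
$\Omega(n^2m/\eps^2)$ (Theorem~\ref{thm:scalar}) & noisy, scalar & $\beta_\eps\le2$\\
$\Omega(n^2m)$ (Theorem~\ref{thm:scalar}) & exact, scalar & $\beta_\eps\le2$\\
$\Omega(n^{7/4}/\sqrt{\ln n})$ (Theorem~\ref{thm:vector}) & exact, vector & $m=2$\\
\bottomrule
\end{tabular}
\end{table}

Our starting point is the approach of Nguyen, Mehta and Guzm\'an~\cite{NMG} to group distributionally robust optimization (GDRO). They run a zero-sum game in which the max-player is a sleeping learner. Only a \emph{dominant set} of groups, separated from the rest by a gap in risk, is kept awake. The analysis then needs only the \emph{per-action regret}, which counts for each group just the rounds in which it is awake.

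Finding a WSCE is a problem of the same shape. Each recommendation is a group, its risk is the conditional gain from deviating, and it sleeps at every profile that does not contain it. The new difficulty is that the min-player now decides how often each group is awake, and these frequencies can be exponentially far apart. We address this in three steps.
\begin{enumerate}
\item We give each group its own clock, called its \emph{mass}, and bound its per-action regret by a small multiple of that mass. The bound has no term that grows with the masses of other groups.
\item We sample groups in proportion to the relative growth of their masses. Doubling a mass then costs $\tilde O(m/\eps^2)$ queries regardless of its size, so an exponentially long history costs polynomially many queries.
\item We look for a dominant set among the \emph{logarithms of the masses}. By the pigeonhole principle, one appears after polynomially many doublings. All groups below the gap can be deleted at once without harming those above it.
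\end{enumerate}
As in~\cite{NMG}, we also keep an action asleep while its estimate is clearly below the best one. This replaces $m^3$ by $\beta_\eps^2m$, without knowledge of $\beta_\eps$.

\subsection{Related Works}

Hart and Nisan~\cite{HN} proved that finding a correlated equilibrium at polynomial cost requires both randomization and approximation. Exact equilibria can be computed efficiently from exact \emph{expected} payoffs at mixed profiles~\cite{PR,JLB}, which pure queries do not provide. Recent work~\cite{SJFR} studies the support size of approximate correlated equilibria.

The closest algorithmic result is due to Wang, Kong, Bai and Jin~\cite{WKBJ}. They use polynomially many noisy queries to find an approximate correlated equilibrium that avoids iteratively dominated actions. Every WSCE avoids such actions, but their guarantee does not bound the gain conditional on a rare recommendation. Their algorithms explore one player at a time and adapt the learning rate and sampling effort to the accumulated play, as ours does. Their lower bound is linear in $n$.

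Several of our tools are classical. The flow-balance equations come from~\cite{HS,HM}, and exponential potentials for internal regret from~\cite{CL}. Regret restricted to awake rounds is studied in~\cite{FSSW,BM,NM}. Our sampling rule is related to the coverage estimator of Karp, Luby and Madras~\cite{KLM}, and our masses behave like Morris counters~\cite{Morris}. The lower bounds use a Hellinger chain rule in the spirit of~\cite{Jayram}, and truncated oracles as in lower bounds for randomized optimization~\cite{WS}.

\section{Problem Setup}

There are $n\ge2$ players, each with action set $A=\{0,\dots,m-1\}$, where $m\ge2$. Player $i$ has payoff function $u_i:A^n\to[0,1]$. An exact scalar query $(i,\sigma)$ returns $u_i(\sigma)$. A noisy scalar query returns a value in $[0,1]$ whose mean, given the past, is $u_i(\sigma)$. An exact vector query $\sigma$ returns $(u_1(\sigma),\dots,u_n(\sigma))$. Algorithms may be adaptive and randomized.

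A \emph{group} is a pair $c=(i,a)$, so there are $K=nm$ groups. We write $c\in\sigma$ if $\sigma_i=a$. The gain from deviating to $b$ is
\[
g_{c,b}(\sigma)=u_i(b,\sigma_{-i})-u_i(a,\sigma_{-i})\in[-1,1].
\]

\begin{definition}
A distribution $\pi$ on $A^n$ is an $\eps$-WSCE if
\begin{equation}\label{eq:wsce}
\max_{c:\ \pi(c\in\sigma)>0}\ \max_{b\in A}\ \E_{\sigma\sim\pi}\big[g_{c,b}(\sigma)\mid c\in\sigma\big]\le\eps .
\end{equation}
\end{definition}

The left side of~\eqref{eq:wsce} is a worst-group risk, in which $\pi$ determines both the set of groups and their distributions.

\subsection{Sparsity and Dominant Sets}\label{sec:sparsity}

The next two definitions adapt notions from~\cite{NMG} to games.

\begin{definition}
An action $a$ of player $i$ is \emph{$\eps$-viable} if some distribution $\nu$ on $A^{n-1}$ satisfies $u_i(a,\nu)\ge\max_bu_i(b,\nu)-\eps$. The \emph{sparsity} $\beta_\eps$ is the largest number of $\eps$-viable actions of any player.
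\end{definition}

Every game has $1\le\beta_\eps\le m$, so sparsity is not an assumption.

\begin{definition}\label{def:dominant}
Let each group $c$ have a mass $M_c\ge1$, and let $\Gamma>1$. A nonempty set $H$ of groups is \emph{$\Gamma$-dominant} if $M_c\ge\Gamma$ for all $c\in H$, and $M_c\ge\Gamma M_{c'}$ for all $c\in H$ and $c'\notin H$.
\end{definition}

Sorting the masses finds such a set whenever one exists.

\section{A Zero-Sum Game with Sleeping Groups}\label{sec:algo}

This section presents \texttt{SG-WSCE} (Algorithm~\ref{alg}). Given $\eps\in(0,1]$ and $\delta\in(0,1)$, its parameters are
\begin{equation}\label{eq:params}
\kappa=\frac{\eps}{9},\qquad \Gamma=\frac{2K}{\kappa},\qquad \iota=5\ln\frac{K}{\kappa\delta},\qquad \eta=\frac{\iota}{\kappa},\qquad \alpha=\frac1{4\eta^2}.
\end{equation}
For each group $c$, the algorithm keeps a mass $M_c$ and estimates $r_{c,b}\in[-1,1]$ of the conditional gains. For each player $i$, it keeps a set $O_i$ of \emph{active} actions. A group $(i,a)$ is active if $a\in O_i$. The two sides of the zero-sum game move as follows.
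\begin{itemize}
\item For $a,b\in O_i$, the max-player gives the deviation from $a$ to $b$ the weight
\begin{equation}\label{eq:weights}
y_i(a,b)=\frac{\exp(\eta\, r_{(i,a),b})}{M_{(i,a)}} .
\end{equation}
\item The min-player answers with a product distribution. Its $i$-th factor $p_i$ is the stationary distribution of the continuous-time Markov chain on $O_i$ with rates $y_i$:
\begin{equation}\label{eq:balance}
p_i(a)\sum_{b\in O_i}y_i(a,b)=\sum_{b\in O_i}p_i(b)\,y_i(b,a)\qquad\text{for all }a\in O_i .
\end{equation}
\end{itemize}

\begin{algorithm}[t]
\caption{\texttt{SG-WSCE}}\label{alg}
\begin{algorithmic}[1]
\STATE Set $O_i=\{0\}$ for all $i$. Set $M_c=1$ and $r_{c,b}=-\I{b\ne a}$ for all $c=(i,a)$ and $b\in A$.
\FOR{$t=1,2,\dots$}
\STATE Compute $y_i$ and $p_i$ for all $i$ by~\eqref{eq:weights} and~\eqref{eq:balance}.
\STATE Draw an active group $c_t=(i,a)$ with probability proportional to $p_i(a)/M_{(i,a)}$.
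\STATE Set $\sigma_{t,i}=a$, and draw $\sigma_{t,j}\sim p_j$ independently for $j\ne i$.
\STATE Record $\sigma_t$ with weight $w_t=\alpha\big/\sum_{c\in\sigma_t}M_c^{-1}$.
\STATE For each $b\in A$, query player $i$ at $(b,\sigma_{t,-i})$ and call the answer $Y_b$. Set $\hat g_{t,b}=Y_b-Y_a$.
\STATE Set $r_{c_t,b}\leftarrow(r_{c_t,b}+\alpha\hat g_{t,b})/(1+\alpha)$ for all $b$, and $M_{c_t}\leftarrow(1+\alpha)M_{c_t}$.
\STATE Add to $O_i$ every $b$ with $r_{c_t,b}\ge\max_{b'}r_{c_t,b'}-\kappa$.
\IF{a $\Gamma$-dominant set $H$ exists}
\STATE Delete every recorded profile that contains a group outside $H$.
\STATE \textbf{return} the remaining profiles, with their weights normalized.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Section~\ref{sec:dominant} bounds the number of rounds and the accuracy of the estimates. Section~\ref{sec:regret} bounds the regret of the max-player, and Section~\ref{sec:main} combines the two.

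\subsection{Finding a Dominant Set}\label{sec:dominant}

While no dominant set exists, consecutive masses in sorted order are within a factor $\Gamma$ of each other. This limits how large they can become.

\begin{lemma}\label{lem:rounds}
If at most $k$ groups ever become active, \texttt{SG-WSCE} stops within $3k^2\ln(\Gamma)/\alpha$ rounds. In particular, it always stops within $T=3K^2\ln(\Gamma)/\alpha$ rounds.
\end{lemma}

At any point of the run, the recorded weight and the recorded gains of a group are
\[
W_c=\sum_tw_t\I{c\in\sigma_t},\qquad G_{c,b}=\sum_tw_t\I{c\in\sigma_t}\,g_{c,b}(\sigma_t),
\]
where the sums range over completed rounds. Each recorded profile contributes to $n$ groups, but only one of them is queried. The weight $w_t$ is chosen so that the update is nevertheless unbiased for all $n$.

\begin{lemma}\label{lem:estimates}
With probability at least $1-\delta/2$, after every round and for all $c=(i,a)$ and $b\in A$,
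\begin{equation}\label{eq:estimates}
|W_c-(M_c-1)|\le\kappa M_c,\qquad \big|G_{c,b}-\big(M_cr_{c,b}+\I{b\ne a}\big)\big|\le\kappa M_c .
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:active}
If~\eqref{eq:estimates} holds after every round, then every action added to a set $O_i$ is $\eps$-viable. Hence at most $n(\beta_\eps+1)$ groups ever become active.
\end{lemma}

\subsection{Per-Action Regret on Each Group's Own Clock}\label{sec:regret}

Apart from its initial value, $M_cr_{c,b}$ is the weighted regret for the deviation $b$ over the rounds in which $c$ was updated. The following theorem bounds it by $\kappa M_c$. It also covers deviations to actions that were never active.

\begin{theorem}\label{thm:regret}
With probability at least $1-\delta/2$, when \texttt{SG-WSCE} stops we have $r_{c,b}\le\kappa$ for all groups $c$ and all $b\in A$.
\end{theorem}

The proof uses the potential $\sum_{c,b}\exp(\eta r_{c,b})$, in which light and heavy groups count equally. The factor $1/M_c$ in~\eqref{eq:weights} is what makes the first-order gain terms in its drift cancel.

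\subsection{Query Complexity of \texttt{SG-WSCE}}\label{sec:main}

\begin{theorem}\label{thm:upper}
For every game, $\eps\in(0,1]$ and $\delta\in(0,1)$, with probability at least $1-\delta$, \texttt{SG-WSCE} returns an $\eps$-WSCE after
\[
O\left(\frac{n^2\beta_\eps^2\,m}{\eps^2}\,\ln^3\frac{nm}{\eps\delta}\right)
\]
noisy scalar queries.
\end{theorem}

Each round solves $n$ linear systems of size at most $m$, so the number of arithmetic operations is also polynomial. For bounded $\beta_\eps$, the dependence on $n$, $m$ and $\eps$ is optimal up to logarithms.

\begin{theorem}\label{thm:scalar}
Let $n$ be sufficiently large and $m\ge2$. Suppose that an algorithm makes at most $Q$ scalar queries and finds an $\eps$-WSCE with probability at least $2/3$ in every game with $\beta_\eps\le2$.
\begin{enumerate}
\item If the queries are noisy and $\eps\le1/4$, then $Q=\Omega(n^2m/\eps^2)$.
\item If the queries are exact and $\eps<1/2$, then $Q=\Omega(n^2m)$.
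\end{enumerate}
\end{theorem}

\section{A Superlinear Lower Bound for Vector Queries}\label{sec:vector}

A vector query returns $n$ payoffs, so one might hope to divide the bound of Theorem~\ref{thm:upper} by $n$ and match the linear lower bound of~\cite{GR}. We show that at most a factor $\tilde O(n^{1/4})$ can be saved.

\begin{theorem}\label{thm:vector}
Let $\eps<1/2$. Suppose that an algorithm makes at most $Q$ exact vector queries and finds an $\eps$-WSCE with probability at least $2/3$ in every $n$-player binary-action game with payoffs in $\{0,\frac12,1\}$. Then $Q=\Omega(n^{7/4}/\sqrt{\ln n})$.
\end{theorem}

The hard game hides a chain of players, each of whom is rewarded for playing $1$ once her predecessors do. We switch the rewards off when more than about $s$ unknown players play $1$, so that finding the next player costs about $n/s$ queries. However, the rewards must stay on when only chain players play $1$. Rewards that have already been discovered can therefore be used to test for membership in the chain. The construction limits this leak in two steps.

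\paragraph{First step: a gradual switch.}
The probability that the rewards are on decreases smoothly over a range of length $s$. The leak is then weak enough that a \emph{window} of $s^2$ chain players costs $\Omega(ns)$ queries.

\paragraph{Second step: separating the windows.}
Members of a window count as outsiders unless a query contains more than $\Theta(\log n)$ of them. This hides later windows, and it can be afforded for about $s/\log n$ windows, which form an \emph{era}. Each era also has a hidden set of \emph{guards}, and its rewards are on whenever no guard plays $1$. This can be afforded for about $s/\log n$ eras.

\medskip
The chain thus has length $\tilde\Theta(s^4)$, and we take $s=\tilde\Theta(n^{1/4})$. The full proof is in Appendix~\ref{app:vector}. The game is solvable by iterated strict dominance, so the same bound holds for finding a rationalizable profile.

\section{Conclusion and Future Work}

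We showed that well-supported correlated equilibria can be found with polynomially many payoff queries in every game. The algorithm combines per-action regret, measured on each group's own clock, with a dominant set of masses. It is optimal up to logarithms for scalar queries when each player has a bounded number of viable actions. Two quantitative questions remain. The first is the exponent of $n$ for vector queries, which lies in $[7/4,2]$. The second is whether the factor $\beta_\eps^2$ in Theorem~\ref{thm:upper} is necessary.

\appendix

\section{Proofs for Section~\ref{sec:algo}}

Let $x=K/(\kappa\delta)$, so that $x\ge36/\delta$. The choices in~\eqref{eq:params} give
\begin{equation}\label{eq:facts}
e^\iota=x^5,\qquad 17\le\iota\le x,\qquad 1\le\ln\Gamma\le x,\qquad \eta m\le x^2,\qquad T\le 12x^5\le x^6 .
\end{equation}
Let $\mathcal F_{t-1}$ be the history before round $t$, and let $M_{c,t}$ be the mass of $c=(i,a)$ at the start of round $t$. The update rule gives $r_{c,a}=0$ at all times, and
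\begin{equation}\label{eq:sums}
M_c-1=\sum_t\alpha M_{c,t}\I{c_t=c},\qquad M_cr_{c,b}+\I{b\ne a}=\sum_t\alpha M_{c,t}\I{c_t=c}\,\hat g_{t,b}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:rounds}}

\begin{proof}
Suppose that no dominant set exists after round $t$. Inactive groups have mass $1$. Sort the masses of the active groups as $\mu_1\le\mu_2\le\cdots$, and put $\mu_0=1$. If $\mu_j\ge\Gamma\mu_{j-1}$ for some $j$, then the groups in positions $j$ and above form a dominant set. Hence every mass is less than $\Gamma^k$.

The product of all masses is $(1+\alpha)^t$, so $(1+\alpha)^t<\Gamma^{k^2}$. Since $\ln(1+\alpha)\ge\alpha/2$, we get $t<2k^2\ln(\Gamma)/\alpha$. Adding the final round gives the claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:estimates}}

\begin{proof}
In round $t$, let $Z=\sum_{i}\sum_{a\in O_i}p_i(a)/M_{(i,a),t}$. The sampling rule gives
\[
\PP(\sigma_t=\sigma,\ c_t=c\mid\mathcal F_{t-1})=\frac{\I{c\in\sigma}}{Z\,M_{c,t}}\prod_{j}p_j(\sigma_j).
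\]
Fix a group $c$. By the definition of $w_t$,
\[
q_t:=\PP(c_t=c\mid\mathcal F_{t-1},\sigma_t)=\frac{w_t\I{c\in\sigma_t}}{\alpha M_{c,t}} .
\]
Let $(f_t,\hat f_t)$ be one of $\pm(1,1)$ and $\pm(g_{c,b}(\sigma_t),\hat g_{t,b})$, with the same choice in all rounds. Then $|\hat f_t|\le1$, and $\hat f_t$ has mean $f_t$ given $\mathcal F_{t-1}$, $\sigma_t$ and $c_t=c$. Put
\[
I_t=\I{c_t=c},\qquad X_t=\alpha M_{c,t}\,(q_tf_t-I_t\hat f_t).
\]
By~\eqref{eq:sums}, it suffices to show that $\sum_tX_t\le\kappa M_c$ at all times, for each of these $2(m+1)$ choices.

Fix $\mu=(1+\alpha)^j$ for an integer $0\le j\le T$. Let $\theta=\kappa/(2\alpha\mu)$ and $z_t=\theta\alpha M_{c,t}$. If $M_{c,t}\le\mu$, then $z_t\le1/2$. Since $e^{v-v^2}\le1+v$ for $|v|\le1/2$,
\[
\E\big[e^{-z_tI_t\hat f_t-z_t^2I_t}\mid\mathcal F_{t-1},\sigma_t\big]\le1-z_tq_tf_t\le e^{-z_tq_tf_t}.
\]
Therefore $\exp\big(\sum_t\I{M_{c,t}\le\mu}(\theta X_t-z_t^2I_t)\big)$ is a nonnegative supermartingale. By Ville's inequality, with probability at least $1-e^{-\iota^2}$ it never exceeds $e^{\iota^2}$.

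On this event, consider any time at which $M_c=\mu$. All completed rounds have $M_{c,t}\le\mu$, and~\eqref{eq:sums} gives $\sum_tz_t^2I_t\le\theta^2\alpha\mu^2$. Using $\alpha\iota^2=\kappa^2/4$, we obtain
\[
\sum_tX_t\le\theta\alpha\mu^2+\frac{\iota^2}{\theta}=\frac{\kappa\mu}2+\frac{\kappa\mu}2=\kappa M_c .
\]
By Lemma~\ref{lem:rounds}, $M_c$ always equals one of the values $\mu$ considered. A union bound and~\eqref{eq:facts} bound the failure probability by $2K(m+1)(T+1)e^{-\iota^2}\le x^9x^{-85}\le\delta/2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:active}}

\begin{proof}
Suppose that a new action $b$ enters $O_i$ after an update of $c=(i,a)$. Then $b\ne a$ and $r_{c,b}\ge r_{c,a}-\kappa=-\kappa$. By~\eqref{eq:sums}, we also have $M_cr_{c,b}\le M_c-2$. Hence $(1+\kappa)M_c\ge2$, and~\eqref{eq:estimates} gives
\[
W_c\ge(1-\kappa)M_c-1\ge\frac{1-3\kappa}{2}M_c\ge\frac{M_c}3 .
\]
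For every $b'\in A$, the activation rule and~\eqref{eq:estimates} give
\[
G_{c,b'}-G_{c,b}\le M_c(r_{c,b'}-r_{c,b})+\I{b'\ne a}-1+2\kappa M_c\le3\kappa M_c\le\eps W_c .
\]
Let $\nu$ put weight $w_t\I{c\in\sigma_t}/W_c$ on $\sigma_{t,-i}$ for each completed round $t$. The last display says that $u_i(b',\nu)-u_i(b,\nu)\le\eps$ for all $b'$, so $b$ is $\eps$-viable.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:regret}}

\begin{proof}
Let $\Phi=\sum_c\sum_{b\in A}e^{\eta r_{c,b}}$ and $\rho=\alpha/(1+\alpha)$. Consider a round $t$ with $c_t=c=(i,a)$. All state variables below take their values at the start of the round.

The exponent $\eta r_{c,b}$ changes by $v=\eta\rho(\hat g_{t,b}-r_{c,b})$, and $v^2\le4\eta^2\rho^2\le\rho\le1$. Since $e^v\le1+v+v^2$ for $|v|\le1$, the change in $\Phi$ satisfies
\begin{equation}\label{eq:drift}
\Delta\Phi\le\rho\sum_{b\in A}e^{\eta r_{c,b}}\big(\eta\hat g_{t,b}-\eta r_{c,b}+1\big).
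\end{equation}

We first treat the inactive actions. Every $b\notin O_i$ satisfies $r_{c,b}<\max_{b'}r_{c,b'}-\kappa$. This follows from the initialization if $c$ has never been updated, and from the activation rule otherwise. By~\eqref{eq:facts},
\[
\eta\sum_{b\notin O_i}e^{\eta r_{c,b}}\hat g_{t,b}\le\eta me^{-\iota}\max_{b'}e^{\eta r_{c,b'}}\le\sum_{b\in A}e^{\eta r_{c,b}} .
\]
Substituting into~\eqref{eq:drift} and using $e^v(2-v)\le e<3$ for all real $v$, we get
\[
\Delta\Phi\le\rho\eta\sum_{b\in O_i}e^{\eta r_{c,b}}\hat g_{t,b}+3m\rho .
\]

We next treat the active actions. Given $\mathcal F_{t-1}$ and $c_t=(i,a)$, the mean of $\hat g_{t,b}$ is $u_i(b,p_{-i})-u_i(a,p_{-i})$. Averaging over $c_t$, the remaining sum has conditional mean
\[
\frac1Z\sum_i\sum_{a,b\in O_i}p_i(a)\,y_i(a,b)\big(u_i(b,p_{-i})-u_i(a,p_{-i})\big),
\]
where $Z$ is the normalizer of the distribution of $c_t$. By~\eqref{eq:balance}, the total coefficient of each $u_i(a,p_{-i})$ is zero. Thus $\E[\Delta\Phi\mid\mathcal F_{t-1}]\le3m\alpha$.

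Initially $\Phi\le Km$, and there are at most $T$ rounds. The final potential therefore satisfies
\[
\E[\Phi]\le Km+3m\alpha T\le10K^3\ln\Gamma\le10x^4 .
\]
By Markov's inequality, $\Phi\le x^5=e^{\eta\kappa}$ with probability at least $1-10/x\ge1-\delta/2$. In that case every $r_{c,b}$ is at most $\kappa$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
With probability at least $1-\delta$, the conclusions of Lemma~\ref{lem:estimates} and Theorem~\ref{thm:regret} both hold. Each round makes $m$ queries. By Lemmas~\ref{lem:rounds} and~\ref{lem:active}, the total is at most $3mn^2(\beta_\eps+1)^2\ln(\Gamma)/\alpha$, which has the stated order.

For correctness, fix $c\in H$ and $b\in A$. Since $M_c\ge\Gamma\ge1/\kappa$, before the deletion we have
\[
W_c\ge(1-2\kappa)M_c,\qquad G_{c,b}\le\kappa M_c+1+\kappa M_c\le3\kappa M_c .
\]
Every deleted profile contains a group outside $H$. The total deleted weight is therefore at most
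\[
\sum_{c'\notin H}W_{c'}\le\sum_{c'\notin H}2M_{c'}\le\frac{2KM_c}{\Gamma}=\kappa M_c .
\]
After the deletion, $c$ has weight at least $(1-3\kappa)M_c\ge2M_c/3$, so the output is a well-defined distribution. Gains lie in $[-1,1]$, so the remaining gain of $c$ for the deviation $b$ is at most $4\kappa M_c$. The conditional gain is thus at most $6\kappa\le\eps$. Groups outside $H$ have probability zero in the output, which proves~\eqref{eq:wsce}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:scalar}}

Both lower bounds use the following standard comparison, which we prove for completeness. Consider two experiments $\PP_0$ and $\PP_1$ that first draw a variable $\omega$ from a common law. Each then produces a bounded number of answers from finite sets, under a common stopping rule. Given $\omega$ and the earlier answers, let $P_{0,q}$ and $P_{1,q}$ be the two laws of the $q$-th answer. Their squared Hellinger distance is
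\[
h_q=1-\sum_y\sqrt{P_{0,q}(y)P_{1,q}(y)} .
\]

\begin{lemma}\label{lem:compare}
If $\E_0[\sum_qh_q]\le\zeta^3$ for some $\zeta\in(0,1]$, then $\PP_1(E)\le\PP_0(E)+3\zeta$ for every event $E$ determined by $\omega$ and the answers.
\end{lemma}

\begin{proof}
Abort each experiment just before an answer that would bring $\sum_qh_q$ above $\zeta^2$. Under $\PP_0$, this happens with probability at most $\zeta$, by Markov's inequality.

If the unused part of the budget $\zeta^2$ is $B$, then the remaining answers have Hellinger affinity at least $1-B$. This follows by backward induction from $(1-h)(1-(B-h))\ge1-B$ for $0\le h\le B$. So the aborted experiments are within total variation distance $\sqrt{1-(1-\zeta^2)^2}\le2\zeta$. Hence
\[
\PP_1(E)\le\PP_1(E\text{ or abort})\le\PP_0(E\text{ or abort})+2\zeta\le\PP_0(E)+3\zeta. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scalar}]
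\emph{The game.} Let $\eps<\gamma\le1/2$ and $L=\lfloor n/4\rfloor$. Draw distinct players $i_1,j_1,\dots,i_L,j_L$ uniformly at random. Draw $b_1,\dots,b_L$ independently and uniformly from $A\setminus\{0\}$. A profile $\sigma$ \emph{satisfies step $t$} if $\sigma_{i_t}=b_t$ and $\sigma_{j_t}=0$. Its \emph{depth} $d(\sigma)$ is the largest $t\ge0$ such that it satisfies steps $1,\dots,t$. Define
\[
u_i(\sigma)=\begin{cases}
1/2&\text{if }\sigma_i=0,\\
1/2+\gamma&\text{if }i=i_t\text{ for some }t\le d(\sigma),\\
1/2-\gamma&\text{otherwise.}
\end{cases}
\]
Queries return independent Bernoulli variables with these means.

Every nonzero action, other than action $b_t$ of player $i_t$, is always worse than action $0$ by $\gamma>\eps$. So $\beta_\eps\le2$, and no $\eps$-WSCE recommends such an action. In particular, every $j_t$ plays $0$. If all profiles in the support have depth at least $t-1$, then $i_t$ would gain $\gamma$ by moving from $0$ to $b_t$, so she plays $b_t$. By induction, the only $\eps$-WSCE is a point mass on a profile of depth $L$.

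\emph{One step.} Let $R=\lfloor10^{-6}n(m-1)/\gamma^2\rfloor$, which is positive for large $n$. Append to the algorithm $R$ queries at a profile in the support of its output. Fix $t\le L$, and call a query \emph{deep} if its profile has depth at least $t-1$. Stop the run after $R$ deep queries. Let $E_t$ be the event that at least $2R/3$ of the deep queries made have depth at least $t$.

Let $\PP_1$ be this experiment, with $\omega$ consisting of the hidden steps and the algorithm's coins. Let $\PP_0$ be the same experiment, except that only $i_1,\dots,i_{t-1}$ can receive $1/2+\gamma$. Under $\PP_0$, given the first $t-1$ steps, the run is independent of the later steps.

Fix a query $(i,\sigma)$ and a step $t'\ge t$, and condition on all steps before $t'$. Suppose that $n'\ge n/2$ players are unused and that $z$ of them play $0$ in $\sigma$. Then $\sigma$ satisfies step $t'$ with probability at most
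\[
\frac{z(n'-z)}{n'(n'-1)}\le\frac13 .
\]
Taking $t'=t$ and applying Markov's inequality gives $\PP_0(E_t)\le1/2$.

The two laws of the answer differ only if the query is deep and, for some $t'\ge t$, the profile satisfies steps $t,\dots,t'-1$ and $(i_{t'},b_{t'})=(i,\sigma_i)$. For a fixed deep query, this has probability at most
\[
\sum_{t'\ge t}3^{-(t'-t)}\frac{2}{n(m-1)}\le\frac3{n(m-1)} .
\]
When the laws differ, $h_q=1-\sqrt{1-4\gamma^2}\le4\gamma^2$. Thus $\E_0[\sum_qh_q]\le12\cdot10^{-6}\le36^{-3}$, and Lemma~\ref{lem:compare} gives $\PP_1(E_t)\le7/12$.

\emph{Summing over the steps.} With probability at least $2/3-7/12=1/12$, the algorithm succeeds and $E_t$ fails. The appended queries then have depth $L$, so there are at least $R$ deep queries. At least $R/3$ of them have depth exactly $t-1$, and these belong to the original algorithm. Summing the expected counts over $t$ gives
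\[
Q\ge LR/36=\Omega(n^2m/\gamma^2).
\]
The first claim follows with $\gamma=2\eps$. For the second, take $\gamma=1/2$. The Bernoulli answer is then exact whenever $\sigma_i\ne0$, and the payoff is known to be $1/2$ otherwise. So the noisy oracle can simulate the exact one.
\end{proof}

\section{Proofs for Section~\ref{sec:vector}}\label{app:vector}

Throughout, $n$ is sufficiently large. We identify a profile with the set $S\subseteq[n]$ of players who play $1$.

\subsection{The Construction}

Let $\ell=\lceil C\ln n\rceil$ for a sufficiently large absolute constant $C$. Let $J$ be the largest integer with $J^4\ell^2\le n/16$, and put
\[
s=J\ell=\Theta\big(n^{1/4}\sqrt{\ln n}\big),\qquad L=J^2s^2\in[n/32,\ n/16].
\]
The game is built from three random objects.
\begin{itemize}
\item The \emph{chain} $e_1,\dots,e_L$ is a uniformly random sequence of distinct players. We cut it into consecutive \emph{windows} $V_1,\dots,V_{J^2}$ of $s^2$ players each, and write $P_j=V_1\cup\dots\cup V_j$. For $k\le J$, \emph{era} $k$ consists of windows $(k-1)J+1,\dots,kJ$.
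\item For each era $k$, the \emph{guard set} $B_k$ contains each non-chain player independently with probability $1/(8J)$.
\item For each era $k$ and profile $S$, the variable $\xi_k(S)$ is uniform on $[0,1)$ and independent of everything else.
\end{itemize}
For a window $j$ in era $k$, define
\[
N_j(S)=|S\setminus P_j|+\sum_{j'=(k-1)J+1}^{j}\min\{|S\cap V_{j'}|,\ \ell\}.
\]
Let $\phi(v)=1$ for $v\le2s$, let $\phi(v)=0$ for $v\ge3s$, and let $\phi(v)=\cos^2\big(\frac{\pi(v-2s)}{2s}\big)$ in between. Era $k$ is \emph{on} at $S$ if
\begin{equation}\label{eq:on}
S\cap B_k=\emptyset\qquad\text{or}\qquad\xi_k(S)<\phi(N_{kJ}(S)).
\end{equation}
Player $e_t$ is \emph{rewarded} at $S$ if $\{e_1,\dots,e_t\}\subseteq S$ and her era is on at $S$. A player outside $S$ receives $1/2$, a rewarded player receives $1$, and every other player receives $0$.

\begin{lemma}\label{lem:unique}
For $\eps<1/2$, the only $\eps$-WSCE is the point mass on $P_{J^2}$.
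\end{lemma}

\begin{proof}
A non-chain player always loses $1/2$ by playing $1$, so every profile in the support is a subset of the chain. All eras are on at every subset of the chain. If $e_1,\dots,e_{t-1}$ always play $1$, then $e_t$ would gain $1/2$ by moving from $0$ to $1$, so she also always plays $1$. The claim follows by induction.
\end{proof}

Fix an algorithm as in Theorem~\ref{thm:vector}. We may assume that $Q<n^2$ and that it never repeats a query. We let it finish by querying a profile in the support of its output, unless it has already done so. It then makes at most $Q+1$ queries on any sequence of answers.

A query $S$ \emph{clears} window $j$ if $P_j\subseteq S$ and $|S\setminus P_j|\le6s$. Let $\tau_j$ be the index of the first query that clears $j$, with $\tau_j=\infty$ if there is none.

We use two facts about the random objects.
\begin{enumerate}
\item[(F1)] With probability $1-e^{-\Omega(n)}$, at least $n/2$ players lie outside the chain and all guard sets. This is a Chernoff bound, since each non-chain player is a guard with probability at most $1/8$.
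\item[(F2)] Condition on the players in some fixed chain positions and on $B_1,\dots,B_{k-1}$. Then the other positions are filled uniformly, without replacement, from the players not yet specified. Indeed, all such completions give the guard sets the same likelihood.
\end{enumerate}

\subsection{Later Windows Stay Hidden}

For a window $j$ in era $k$, the \emph{truncated oracle} $\cO_j$ answers as the game does, with two changes. No player outside $P_j$ is rewarded, and era $k$ is declared on exactly when $\xi_k(S)<\phi(N_j(S))$.

\begin{lemma}\label{lem:truncate}
With probability $1-o(1)$, the run against the true game satisfies the following for every $j$. Each query with index less than $\tau_j$ receives the answer that $\cO_j$ would give. Moreover, if $j\ge2$ and $\tau_j<\infty$, then $\tau_{j-1}<\tau_j$.
\end{lemma}

\begin{proof}
Fix a window $j$ in era $k$. For a query $S$, write $Z=S\setminus P_j$. Call $S$ \emph{$j$-exceptional} if one of the following holds:
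\begin{enumerate}
\item[(a)] $|Z|\le6s$ and $|Z\cap V_{j'}|>\ell$ for some $j'>j$;
\item[(b)] $|Z|\ge s$ and more than half of $Z$ lies in the chain;
\item[(c)] $|Z|\ge s$ and $Z\cap B_{k'}=\emptyset$ for some $k'\ge k$.
\end{enumerate}

\emph{Exceptional queries are unlikely.} The run against $\cO_j$ is determined by the chain through $V_j$, the sets $B_1,\dots,B_{k-1}$, the variables $\xi$ and the coins. Condition on these. By (F1) and (F2), except with probability $e^{-\Omega(n)}$, the rest of the chain is drawn uniformly from at least $n/2$ players.

Fix a query of this run. In (a), $|Z\cap V_{j'}|$ is hypergeometric with mean at most $12s^3/n\le1$, so it exceeds $\ell$ with probability $e^{-\Omega(\ell)}$. In (b), the number of chain players in $Z$ is hypergeometric with mean at most $|Z|/8$, so (b) has probability $e^{-\Omega(s)}$. If $|Z|\ge s$ and (b) fails, then $Z$ misses a given $B_{k'}$ with probability at most $(1-\frac1{8J})^{s/2}\le e^{-\ell/16}$.

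Take a union bound over $j$, $j'$, $k'$ and the at most $n^2$ queries. For large $C$, with probability $1-o(1)$, for every $j$ the run against $\cO_j$ contains no $j$-exceptional query. Assume this from now on.

\emph{The answers agree.} Suppose that $S$ is not $j$-exceptional and does not clear $j$. Players in eras before $k$ are paid by the same rule in the game and in $\cO_j$. For the other players there are two cases.
\begin{itemize}
\item Suppose $|Z|>6s$. Then $S$ contains at least $3s$ non-chain players and meets $B_{k'}$ for every $k'\ge k$. So no era $k'\ge k$ is on in the game. Since $N_j(S)\ge|Z|$, era $k$ is not on in $\cO_j$ either.
\item Suppose $|Z|\le6s$. Then $P_j\not\subseteq S$, so no player outside $P_j$ is rewarded in the game. Since (a) fails, $N_{kJ}(S)=N_j(S)$. If $|Z|<s$, then $N_j(S)\le s+J\ell=2s$, and era $k$ is on in both. If $|Z|\ge s$, then $S$ meets $B_k$, and~\eqref{eq:on} reduces to the rule of $\cO_j$.
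\end{itemize}
In both cases the answers agree. By induction, the true run and the run against $\cO_j$ make the same queries up to and including index $\tau_j$. This proves the first claim.

Finally, a query that clears $j$ contains the $s^2$ players of $V_j$ and at most $6s$ other players outside $P_{j-1}$. It is therefore $(j-1)$-exceptional by (b). Such a query cannot have index at most $\tau_{j-1}$, which proves the second claim.
\end{proof}

\subsection{Each Window Is Expensive}

For $j\ge2$, define the \emph{$j$-th hybrid run} as follows. Queries are answered by $\cO_{j-1}$ until one clears $j-1$. That query and all later ones are passed to $\cO_j$. Let $D=\lfloor10^{-8}ns\rfloor$, and let $F_j$ be the event that one of the first $D$ queries passed to $\cO_j$ clears $j$.

\begin{lemma}\label{lem:window}
For every $2\le j\le J^2$, we have $\PP(F_j)\le1/10$.
\end{lemma}

\begin{proof}
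Let $k$ be the era of $j$. We consider only the first $D$ queries passed to $\cO_j$. Fix a position $t$ in window $j$, and let $P^-=P_j\setminus\{e_t\}$. Call such a query $S$ \emph{small} if $|S\setminus P^-|\le7s$. Call it a \emph{$t$-probe} if it is small and contains $e_1,\dots,e_{t-1}$. Let $R=\lfloor n/(1000s)\rfloor$, and let $E_t$ be the event that one of the first $R$ $t$-probes contains $e_t$. We first show that $\PP(E_t)\le1/20$.

Let $\PP_1$ be the hybrid run. Let $\PP_0$ be the same run with two changes to $\cO_j$. The players $e_t,e_{t+1},\dots$ are never rewarded, and $N_j$ is computed with $e_t$ removed from $V_j$ and $P_j$.

The run under $\PP_0$, including which queries are small and which are $t$-probes, is determined by the chain through $V_j$ except position $t$, the sets $B_1,\dots,B_{k-1}$, the variables $\xi$ and the coins. Condition on these. By (F1) and (F2), except with probability $e^{-\Omega(n)}$, the player $e_t$ is uniform over at least $n/2$ players outside $P^-$. Each small query then contains $e_t$ with probability at most $14s/n$. Hence
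\[
\PP_0(E_t)\le14sR/n+o(1)\le0.02 .
\]

To apply Lemma~\ref{lem:compare}, let $\omega$ consist of the chain, the guard sets and the coins. Queries never repeat, so each one uses fresh variables $\xi$. Stop both experiments, without answering, at the first $t$-probe that contains $e_t$. The stopped run determines whether $E_t$ holds. Any query $S$ answered in the second phase falls into one of three cases.
\begin{itemize}
\item If $e_t\notin S$, the two oracles use the same rule.
\item If $S$ is not small, era $k$ is off for both oracles, and again the answers have the same law.
\item Otherwise, $S$ is small and contains $e_t$, but it misses one of $e_1,\dots,e_{t-1}$. Neither oracle rewards $e_t$ or any later player. The two values of $N_j(S)$ differ by at most $1$, and this affects only the bit that says whether era $k$ is on.
\end{itemize}
For $\psi,\psi'\in[0,\pi/2]$, Bernoulli laws with means $\cos^2\psi$ and $\cos^2\psi'$ have Hellinger affinity $\cos(\psi-\psi')$. So in the third case $h_q\le1-\cos\frac{\pi}{2s}\le2/s^2$, and in the first two $h_q=0$. Therefore
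\[
\E_0\Big[\sum_qh_q\Big]\le D\cdot\frac{14s}n\cdot\frac2{s^2}+o(1)\le10^{-6}.
\]
Lemma~\ref{lem:compare} gives $\PP_1(E_t)\le0.02+0.03=1/20$.

Now suppose that $F_j$ holds. For every position $t$ in the window, the clearing query is a $t$-probe that contains $e_t$. If $E_t$ fails, there must then be $R$ queries whose first missing chain player is $e_t$. These sets of queries are disjoint for different $t$. So $E_t$ fails for at most $D/R\le s^2/2$ positions, and it holds for at least half of the $s^2$ positions. Markov's inequality gives $\PP(F_j)\le1/10$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:vector}}

\begin{proof}
Define the true run and all hybrid runs on the same random objects and coins. By Lemma~\ref{lem:window} and Markov's inequality, with probability at least $4/5$, at most half of the events $F_2,\dots,F_{J^2}$ hold. With probability at least $2/3-1/5-o(1)>0$, this happens, the algorithm succeeds, and the conclusion of Lemma~\ref{lem:truncate} holds. Fix such an outcome.

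By Lemma~\ref{lem:unique}, the profile $P_{J^2}$ is queried. Lemma~\ref{lem:truncate} then gives $\tau_1<\tau_2<\dots<\tau_{J^2}\le Q+1$. It also shows that the $j$-th hybrid run makes the same queries as the true run through index $\tau_j$. Thus $\tau_j-\tau_{j-1}\ge D$ whenever $F_j$ fails. Since $J^2s^2\ge n/32$,
\[
Q\ge\frac{J^2-1}{2}\,D=\Omega(J^2ns)=\Omega\Big(\frac{n^2}{s}\Big)=\Omega\Big(\frac{n^{7/4}}{\sqrt{\ln n}}\Big). \qedhere
\]
\end{proof}

\end{document}
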